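# A Short Proof of the 2-Approximation for Scheduling with Mid-haul Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the per-slot scheduling problem of a virtualized radio access network whose Remote Units share an optical mid-haul. Sinha, Andrews and Ananth showed that this problem has a polynomial-time 2-approximation under both per-unit and overall capacity constraints. Their proof goes through submodular maximization over a matroid. We derive the result from one elementary inequality about a single Resource Block. The resulting algorithm rounds a linear program one block at a time, and it works for any system of linear packing constraints on the block loads. We also give a short, self-contained proof of the same guarantee for their greedy algorithm. For the case of a single capacity constraint, we recover their structural theorems and show that their rounding algorithm needs the wireless rates to be truncated at the mid-haul capacity.

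## I. Introduction

In a virtualized radio access network, every scheduled bit uses two resources in the same slot. It crosses a Passive Optical Network (PON) of fixed capacity to reach a Remote Unit (RU), and it then travels to the user on a Resource Block (RB) whose rate depends on the channel. The user who makes the best use of an RB may make poor use of the PON, so the scheduler has to trade one resource against the other.

Sinha, Andrews and Ananth [1] call the resulting per-slot problem SINGLE SHOT. Their most general guarantee, which we take as the main theorem, is that *SINGLE SHOT has a polynomial-time 2-approximation* [1, Lemma 8]. Their proof has four parts: an exchange argument for the optimal rates, a partition matroid, a submodularity argument through reduced costs, and the theorem of Fisher, Nemhauser and Wolsey [2]. They treat the case of a single capacity constraint separately, using the vertices of a linear program (LP).

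We show that the theorem needs none of these steps. An LP fixes how much mid-haul capacity each RB may use, and each RB then picks its best user within that budget. Feasibility is automatic, and a three-line calculation gives the factor 2. The only outside fact used is that LPs can be solved in polynomial time.

The paper proceeds as follows:

- Section II states the problem.
- Sections III and IV contain the entire proof of the main theorem.
- Section V proves the guarantee for the particular greedy algorithm of [1], using no outside result.
- Section VI covers the structural theorems and the rounding algorithm of [1] for a single capacity constraint. The guarantee of that algorithm needs a correction.
- Section VII discusses related work and the origin of the ideas.

## II. Problem Formulation

*System Model:* The index $i$ denotes an RU, $(i,j)$ one of its users, and $(i,k)$ one of its RBs. User $(i,j)$ can receive a rate of at most $\gamma_{ijk}\ge0$ on RB $(i,k)$. The fiber to RU $i$ has capacity $C_i\in[0,\infty]$, and the PON has finite capacity $C\ge 0$.

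*Decision Variables and Constraints:* A *schedule* consists of assignments $x_{ijk}\in\{0,1\}$ and rates $y_{ijk}$ satisfying

$$\sum_j x_{ijk}\le1\quad\forall i,k,\qquad 0\le y_{ijk}\le\gamma_{ijk}x_{ijk}\quad\forall i,j,k.\tag{1}$$

The *load* of RB $(i,k)$ is $L_{ik}=\sum_j y_{ijk}$. The schedule is feasible if

$$\sum_k L_{ik}\le C_i\quad\forall i,\qquad \sum_{ik}L_{ik}\le C.\tag{2}$$

*Objective:* Given weights $w_{ij}$, SINGLE SHOT asks for a feasible schedule of maximum value $\sum_{ijk}w_{ij}y_{ijk}$. We denote this maximum by $\mathsf{OPT}$. In gradient scheduling [3], $w_{ij}=U'(R_{ij})$, where $U$ is the utility function and $R_{ij}$ is the user's smoothed rate. Logarithmic utility gives $w_{ij}=1/R_{ij}$. A user of negative weight is never worth serving, so we assume $w_{ij}\ge0$. Statements about running time refer to rational data.

## III. A Structural Result

Suppose that one RB is time-shared among several users. The following lemma says that a single user can collect half of the shared value without exceeding the shared load.

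> **Lemma 1.** Let $w_j,\gamma_j,x_j\ge0$ with $\sum_jx_j\le1$. Put $L=\sum_j\gamma_jx_j$ and $M=\max_j w_j\min\{\gamma_j,L\}$. Then $\sum_jw_j\gamma_jx_j\le2M$.

*Proof:* If $L=0$, the sum is zero. Otherwise, $w_j\gamma_j\le M$ when $\gamma_j\le L$, and $w_j\le M/L$ when $\gamma_j>L$. In both cases $w_j\gamma_j\le M+M\gamma_j/L$. Hence

$$\sum_j w_j\gamma_jx_j\le M\sum_jx_j+\frac ML\sum_j\gamma_jx_j\le 2M.\qquad\blacksquare$$

## IV. Approximation Algorithm for the General SINGLE SHOT Problem

Allowing every RB to be time-shared gives the following relaxation, which we call RLP as in [1]:

$$\max\ \sum_{ijk}w_{ij}\gamma_{ijk}x_{ijk}$$

subject to

$$\boldsymbol x\ge0,\qquad \sum_jx_{ijk}\le1\quad\forall i,k,\qquad\text{the loads } L_{ik}=\sum_j\gamma_{ijk}x_{ijk}\text{ satisfy (2)}.$$

Let $\mathsf{OPT}'$ be its optimal value. A feasible schedule gives a solution of RLP with the same value, namely the shares $y_{ijk}/\gamma_{ijk}$ (with $0/0=0$). Thus $\mathsf{OPT}'\ge\mathsf{OPT}$.

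**Algorithm 1: Rounding with per-RB budgets**

1. Find any optimal solution of RLP, and let $L_{ik}$ be its loads.
2. Assign each RB $(i,k)$ to a user $j$ maximizing $w_{ij}\min\{\gamma_{ijk},L_{ik}\}$, and serve that user at rate $\min\{\gamma_{ijk},L_{ik}\}$.

> **Theorem 2 (Main Theorem).** On every instance of SINGLE SHOT, Algorithm 1 runs in polynomial time and returns a feasible schedule of value at least $\mathsf{OPT}'/2\ge\mathsf{OPT}/2$.

*Proof:* RLP has polynomial size, so it can be solved in polynomial time [4]. Step 2 satisfies (1) and increases no load, so (2) still holds. By Lemma 1, every RB retains at least half of its contribution to $\mathsf{OPT}'$. Summing over the RBs proves the theorem. $\blacksquare$

*Discussion:* The rounding uses only the fact that (2) is preserved when loads decrease. Theorem 2 therefore holds, with the same proof, if (2) is replaced by any explicitly given system $A\boldsymbol L\le\boldsymbol c$ with $A,\boldsymbol c\ge0$. This covers a mid-haul of arbitrary topology with a fixed route to each RU. For logarithmic utility, Step 2 is the Proportional Fair rule with the wireless rates clipped at the budget.

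The factor 2 relative to $\mathsf{OPT}'$ is best possible. Take one RB, the single capacity $C=1$, and two users with $(w,\gamma)=(1/\varepsilon,\varepsilon)$ and $(1,1/\varepsilon)$, where $0<\varepsilon<1$. Then $\mathsf{OPT}=1$, while the shares $1/(1+\varepsilon)$ and $\varepsilon/(1+\varepsilon)$ have load $1$ and value $2/(1+\varepsilon)$.

## V. The Greedy Algorithm

In [1], the factor 2 is attained by a specific greedy algorithm. We now prove that form of the theorem as well, independently of Sections III and IV. One explicit formula replaces both the exchange argument and the reduced-cost argument of [1].

For a triple $e=(i,j,k)$, write $w_e=w_{ij}$ and $\gamma_e=\gamma_{ijk}$. For any set $S$ of triples, let $f(S)$ be the largest value of a rate vector that is supported on $S$ and satisfies $0\le y_e\le\gamma_e$ and (2). Call $S$ an *assignment* if it has at most one triple on each RB. Then $\mathsf{OPT}$ is the maximum of $f$ over all assignments.

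**Algorithm 2: The greedy algorithm** [1, Algorithm 4]

1. Start with $S=\emptyset$.
2. Among the triples $e\notin S$ for which $S\cup\{e\}$ is an assignment, find one with the largest gain $\Delta(e\mid S)=f(S\cup\{e\})-f(S)$.
3. If no candidate has positive gain, return $S$. Otherwise add $e$ to $S$ and go to Step 2.

The algorithm evaluates $f(S)$ by *filling* [1, Algorithm 1]. This procedure visits the triples of $S$ in non-increasing order of weight, and gives each the largest rate allowed by $\gamma_e$ and the remaining capacities.

For $\theta\ge0$, let $a_i(S,\theta)$ be the sum of $\gamma_e$ over the triples $e\in S$ at RU $i$ with $w_e>\theta$. Define

$$h(S,\theta)=\min\Big\{C,\ \sum_i\min\{C_i,a_i(S,\theta)\}\Big\}.$$

**Lemma 3.** For every set $S$ of triples, filling is optimal and $f(S)=\int_0^\infty h(S,\theta)\,d\theta$.

*Proof:* Take a rate vector allowed in the definition of $f(S)$, and let $Y(\theta)$ be its total rate on the triples of weight above $\theta$. Its value is $\int_0^\infty Y(\theta)\,d\theta$, and the constraints give $Y(\theta)\le h(S,\theta)$. Filling visits these triples first. Once it has done so, either the PON is full, or each RU $i$ has filled its fiber or carries all of $a_i(S,\theta)$. Hence filling achieves $Y(\theta)=h(S,\theta)$ for every $\theta$. $\blacksquare$

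> **Theorem 4.** On every instance of SINGLE SHOT, Algorithm 2 runs in polynomial time and returns an assignment $S$ with $f(S)\ge\mathsf{OPT}/2$.

*Proof:* The algorithm adds at most one triple per RB, and each round runs filling once per candidate. This takes polynomial time.

By Lemma 3, for any set $T$ and any triple $e\notin T$ at RU $i$,

$$\Delta(e\mid T)=\int_0^{w_e}\min\big\{\gamma_e,\ (C_i-a_i(T,\theta))^+,\ C-h(T,\theta)\big\}\,d\theta,$$

where $z^+=\max\{z,0\}$. Since $a_i$ and $h$ are non-decreasing in $T$, this gain can only decrease as $T$ grows.

For each RB $b$, let $g_b$ be the gain made when the algorithm assigned $b$, or $0$ if it never did. Then $\sum_bg_b=f(S)$. Let $O$ be an optimal assignment, and let $e\in O\setminus S$ lie on RB $b$. The triple $e$ was a candidate when $b$ was assigned, or at termination if $b$ was never assigned. Its gain at that time was at most $g_b$, so $\Delta(e\mid S)\le g_b$. The triples of $O\setminus S$ lie on distinct RBs, and adding them to $S$ one at a time gives

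$$\mathsf{OPT}\le f(S\cup O)\le f(S)+\sum_{e\in O\setminus S}\Delta(e\mid S)\le f(S)+\sum_b g_b=2f(S).\qquad\blacksquare$$

## VI. SINGLE SHOT with Only the Overall PON Constraint

Theorems 2 and 4 already cover the case where every $C_i=\infty$. For completeness, we recover the further statements of [1] on structure and rounding in this case. The argument is the classical dimension count, and we claim no novelty for it.

A schedule is ALMOST DISCRETE if $y_{ijk}=\gamma_{ijk}x_{ijk}$ on all RBs but at most one. The algorithm ROUNDING-AD [1, Algorithm 2] computes an optimal vertex of RLP and returns the better of two schedules. The first keeps the RBs that the vertex gives wholly to one user, and has value $I$. The second uses only the best single RB, and has value $F_{\max}=\max_e w_e\min\{\gamma_e,C\}$.

> **Theorem 5.** Suppose that $C_i=\infty$ for all $i$.
>
> (a) Every vertex of RLP is integral outside at most one RB, and at most two users have a positive share of that RB.
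>
> (b) Some optimal schedule is ALMOST DISCRETE.
>
> (c) If $\gamma_e\le C$ for all $e$, then ROUNDING-AD is a 2-approximation.

*Proof:* (a) Give the unused share of each RB to a dummy user of rate zero. Suppose that at the vertex $\boldsymbol x$, RB $b$ has $n_b\ge1$ users with positive shares, counting the dummy. The transfers of share among these users, within each RB, form a vector space of dimension $\sum_b(n_b-1)$. If this dimension were at least 2, some nonzero transfer $\boldsymbol d$ would preserve the total load. Both $\boldsymbol x\pm\varepsilon\boldsymbol d$ would then be feasible for small $\varepsilon>0$, which is impossible at a vertex. So $\sum_b(n_b-1)\le1$.

(b) Set to zero all variables of RLP outside an optimal assignment. This defines a face on which the maximum is at least $\mathsf{OPT}$. At a best vertex of this face, serve each triple with $x_e>0$ at rate $\gamma_ex_e$, and leave the other RBs unassigned. This schedule is feasible, hence optimal, and it is ALMOST DISCRETE by (a).

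(c) The non-integral RB, if there is one, contributes at most $\max_ew_e\gamma_e=F_{\max}$. Thus $\mathsf{OPT}\le\mathsf{OPT}'\le I+F_{\max}\le2\max\{I,F_{\max}\}$. $\blacksquare$

*Note:* Parts (a) and (b) give Theorems 5 and 4 of [1], respectively. The hypothesis in (c) does not appear in [1], but the Appendix shows that the conclusion can fail without it. It can always be enforced by first replacing each $\gamma_e$ with $\min\{\gamma_e,C\}$, which leaves the feasible schedules unchanged. Theorems 2 and 4 need no such step.

## VII. Discussion and Related Work

We have shown that the factor 2 for SINGLE SHOT is a property of a single RB and does not depend on the shape of the mid-haul. The problem, the guarantee, the greedy algorithm and the single-constraint form of RLP come from [1], which is the closest earlier work and the only earlier proof of the general result that we know. Its pseudo-polynomial exact algorithm is not revisited here.

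With one capacity constraint, SINGLE SHOT is a multiple-choice continuous knapsack problem. Approximation algorithms for that problem go back to Ibaraki [5], and its LP relaxation was studied in [6], [7].

The inequality in Lemma 1 is familiar in analysis. If $\varphi\ge0$ is non-decreasing and $\varphi(t)/t$ is non-increasing, then $\varphi(t)\le(1+t/L)\varphi(L)$, so $\varphi$ is within a factor 2 of its least concave majorant [8, Ch. 2, Sec. 5]. Our contribution is to observe that the value $\varphi(t)=\max_jw_j\min\{\gamma_j,t\}$ of an RB with budget $t$ is such a function, and that this suffices for the general theorem.

In Section V, the integral is the standard level-set form of Edmonds' greedy solution over a polymatroid [9], written out for the two-level constraints (2). The final charging step is the argument of Fisher, Nemhauser and Wolsey [2], specialized to one choice per RB.

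## Appendix

### A. ROUNDING-AD without Truncation

Consider one RU with three users and three RBs, and omit the index $i$. Let $C=10$ and $(w_1,w_2,w_3)=(100,10,9)$. The nonzero rates $\gamma_{jk}$ are

$$\gamma_{11}=\gamma_{12}=1,\qquad\gamma_{21}=100,\qquad\gamma_{33}=10.$$

In terms of the total load $L=x_{11}+x_{12}+100x_{21}+10x_{33}$, the objective of RLP equals

$$\frac{100}{11}L+\frac{1000}{11}(x_{11}+x_{21})+\frac{1000}{11}x_{12}-\frac{10}{11}x_{33}.$$

This is at most $3000/11$, with equality exactly when $L=10$, $x_{11}+x_{21}=1$, $x_{12}=1$ and $x_{33}=0$. These conditions are attainable, and they force $x_{11}=91/99$ and $x_{21}=8/99$. Every optimal solution therefore has $I=100$. Also $F_{\max}=100$, so ROUNDING-AD returns the value $100$.

On the other hand, it is feasible to serve user 1 at rate 1 on each of RBs 1 and 2, and user 3 at rate 8 on RB 3. This schedule has value $272$, which is more than twice the value returned.
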